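# A SHORT PROOF OF THE WILKS PHENOMENON FOR LOCAL LINEAR FITS IN VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Zhang and Zhang (2001) found that the generalized likelihood ratio statistic built from local linear fits in a varying coefficient model has a nearly $\chi^2$ null distribution that is free of nuisance parameters. We give a short, self-contained proof. It works with the exact smoothing matrix and rests on two elementary lemmas. As in the original, the covariates are bounded, the errors are homoscedastic with a finite fourth moment, the coefficients are twice continuously differentiable, and the bandwidth satisfies $h\to0$ and $nh^{3/2}\to\infty$. The bounded support of the index variable is taken to be a finite union of intervals. The $\chi^2$ approximation is obtained when the coefficients are linear or $nh^{9/2}\to0$, and asymptotic normality after bias correction is obtained for all the above bandwidths. The bias correction as originally printed is shown to be valid when $nh^{9/2}$ is bounded, and to fail for some coefficient function otherwise.

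*Key words and phrases.* Asymptotic null distribution, generalized likelihood, quadratic form, smoothing matrix, Wilks theorem.

## 1. Introduction.

### 1.1. *Background.*

The likelihood ratio test owes much of its convenience to Wilks (1938): its critical values can be found without knowing the nuisance parameters. Fan, Zhang and Zhang (2001), hereafter FZZ, discovered that this can remain true when the alternative is fitted by a smoother. Their central result, Theorem 5, concerns the varying coefficient model

$$Y=A(U)^\tau\mathbf X+\varepsilon, \tag{1.1}$$

where $U$ is scalar and $\mathbf X$ is $p$-dimensional.

Their proof starts from a uniform stochastic expansion of the estimator (Lemmas 7.3 and 7.5). Substituting it into the statistic gives a double sum, a triple sum and three bias terms. These are reduced by $U$-statistic calculations (Lemmas 7.2 and 7.4), and five conditions of a theorem of de Jong (1987) are then verified. The proofs of three of the four lemmas are only indicated. The expansion also carries a factor $1+o_p(1)$, which needs further attention because the statistic is of order $h^{-1}$ and has to be located to within $o_p(h^{-1/2})$.

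### 1.2. *The approach.*

We do not expand the estimator. Given the covariates, the fitted values are $H\mathbf Y$ for a known matrix $H$. Apart from bias, the statistic is governed by the quadratic form $\boldsymbol\varepsilon^\tau M\boldsymbol\varepsilon$, where $M=H+H^\tau-H^\tau H$. Two observations deal with it.

First, $H$ has entries of order $(nh)^{-1}$ and bounded absolute row and column sums. These properties pass to sums and products, and hence to $M$ and $M^2$. A variance bound for the quadratic form in $M^2$ then gives the normal limit of the quadratic form in $M$.

Second, the trace of $M$ and the squared bias are averages of smooth functions of kernel averages. One delta method lemma evaluates both with the required accuracy. It also gives the limiting variance, once the covariates have been standardized locally.

Beyond the law of large numbers and the continuity theorem for characteristic functions, the only probabilistic result we quote is Bernstein's inequality.

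### 1.3. *Related literature.*

Treating a difference of residual sums of squares as a quadratic form in the smoothing matrix is an old idea; see Cleveland and Devlin (1988), Azzalini and Bowman (1993) and Section 4.1 of FZZ. The work closest to our trace calculation is Zhang (2003), who derived asymptotic degrees of freedom of local polynomial smoothers and applied them to testing. Huang and Chen (2008) argued conditionally on the design for a different, integrated statistic. The approximation by the kernel $2K-K*K$ is due to FZZ. For other models, see Fan and Jiang (2005, 2007) and Zhou (2014).

Normal limits for quadratic forms were studied by Whittle (1964), de Jong (1987), Götze and Tikhomirov (1999) and Chatterjee (2008), among others. Our Lemma 5.1 is a result of this known type. We prove it by the differential equation method of Stein (1972) and Tikhomirov (1980), in a form resembling the argument of Nualart and Ortiz-Latorre (2008) for Gaussian chaos. The contribution here is the short route from these familiar ideas to the whole theorem.

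### 1.4. *Outline of the paper.*

Section 2 states the theorem and compares its centering with the printed one. Section 3 treats null hypotheses with nuisance functions. Section 4 contains a brief discussion, and Section 5 gives all the proofs.

## 2. Generalized likelihood ratio tests in varying coefficient models.

Let $(Y_i,\mathbf X_i,U_i)$, $1\le i\le n$, be a random sample from (1.1), and consider $H_0\colon A=A_0$. We call $W_i=(U_i,\mathbf X_i)$, $1\le i\le n$, the design. For a function $k$, write $k_h=k(\cdot/h)/h$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.

Put $t_{ij}=(U_j-U_i)/h$ and $\mathbf Z_{ij}=(\mathbf X_j^\tau,t_{ij}\mathbf X_j^\tau)^\tau$. The local linear fit at $U_i$ regresses $Y_j$ on $\mathbf Z_{ij}$ with weights $K_h(U_j-U_i)$. The vector of fitted values $\hat A(U_i)^\tau\mathbf X_i$ is therefore $H\mathbf Y$, where

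$$H_{ij}=\frac1n\mathbf Z_{ii}^\tau S_i^{-1}\mathbf Z_{ij}K_h(U_j-U_i),\qquad S_i=\frac1n\sum_{j=1}^n\mathbf Z_{ij}\mathbf Z_{ij}^\tau K_h(U_j-U_i). \tag{2.1}$$

We shall see that all the $S_i$ are invertible with probability tending to one. The generalized likelihood ratio statistic is

$$\lambda_n=\frac n2\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1},\qquad \mathrm{RSS}_0=\sum_{i=1}^n\{Y_i-A_0(U_i)^\tau\mathbf X_i\}^2,\qquad \mathrm{RSS}_1=\|\mathbf Y-H\mathbf Y\|^2 .$$

### 2.1. *Asymptotic null distribution.*

CONDITION (A).

(A1) The support $\Omega$ of $U$ is a finite union of nondegenerate compact intervals. On $\Omega$, the density $f$ of $U$ is Lipschitz and bounded away from zero.

(A2) $A_0$ is twice continuously differentiable on an interval containing $\Omega$.

(A3) $K$ is a symmetric probability density, and $(1+|t|^3)K(t)$ is bounded and integrable.

(A4) $E(\varepsilon|U,\mathbf X)=0$, $E(\varepsilon^2|U,\mathbf X)=\sigma^2>0$ and $E\varepsilon^4<\infty$.

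(A5) $\mathbf X$ is bounded, and $E(\mathbf X\mathbf X^\tau|U=u)$ has an inverse that is Lipschitz on $\Omega$.

With $|\Omega|$ the length of $\Omega$ and $\kappa=\int t^2K(t)\,dt$, define

$$\mu_n=\frac{p|\Omega|}{h}\Big\{K(0)-\frac12\int K^2\Big\},\qquad \sigma_n^2=\frac{2p|\Omega|}{h}\int\Big(K-\frac12K*K\Big)^2,$$

$$r_K=\frac{2\mu_n}{\sigma_n^2},\qquad \beta=\frac{\kappa^2}{8\sigma^2}E\{A_0''(U)^\tau\mathbf X\}^2 .$$

The constant $r_K$ depends only on $K$. As in FZZ, $\xi_n\overset a\sim\chi^2_{a_n}$ means that $(\xi_n-a_n)/\sqrt{2a_n}\xrightarrow{\mathscr L}N(0,1)$. Statements of this form below presuppose $r_K>0$, which holds whenever $K$ is largest at zero.

Let $\mathbf m$ have entries $A_0(U_i)^\tau\mathbf X_i$, and let $\mathbf b=H\mathbf m-\mathbf m$ be the conditional bias of the fitted values. Its exact effect on the statistic is

$$d_n=\frac n2\log\Big\{1+\frac{\|\mathbf b\|^2-2\mathbf b^\tau(I-H)\boldsymbol\varepsilon}{\|(I-H)\boldsymbol\varepsilon\|^2}\Big\}. \tag{2.2}$$

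**THEOREM 1.** *Assume Condition* (A) *and $H_0$, and let $h\to0$ and $nh^{3/2}\to\infty$. Then*

$$\sigma_n^{-1}(\lambda_n-\mu_n+d_n)\xrightarrow{\mathscr L}N(0,1), \tag{2.3}$$

*and*

$$d_n=nh^4\{\beta+o_p(1)\}+O_p(n^{1/2}h^2). \tag{2.4}$$

*If, in addition, $A_0$ is linear or $nh^{9/2}\to0$, then $d_n$ can be omitted from* (2.3), *and $r_K\lambda_n\overset a\sim\chi^2_{r_K\mu_n}$.*

REMARK 2.1. Condition (A3) is weaker than its counterpart in FZZ, since no derivative of $K$ is used. Condition (A4) spells out their homoscedastic model without requiring the error to be independent of the covariates.

REMARK 2.2. FZZ describe $\Omega$ only as bounded, and (A1) makes our reading of this explicit. Some regularity of $\Omega$ is needed even to define the estimator. For example, let $U$ be uniform on $\bigcup_{j\ge2}[j^{-1},j^{-1}+j^{-10}]$, let $K$ have compact support and take $h=n^{-1/4}$. With probability tending to one, some interval with $j$ of order $n^{1/10}$ holds exactly one observation. That observation is alone in its window, and the local least squares problem has no unique solution.

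### 2.2. *The printed centering.*

In place of $d_n$, Theorem 5 of FZZ has

$$d_{1n}=nh^4\beta\{1+O(n^{-1/2})\}-n^{1/2}h^2\rho_n. \tag{2.5}$$

Here $\rho_n=\sigma^{-2}(R_{n10}-R_{n20})$ in their notation, and their constant $w_0$ equals $\kappa^2$. We need to know only that $\rho_n=O_p(1)$. The published correction [Fan, Zhang and Zhang (2002)] leaves (2.5) unchanged. The next result shows that Theorem 1 contains the printed statement for every bandwidth sequence for which that statement is true in general.

**THEOREM 2.** *Assume Condition* (A) *and $H_0$, and let $h\to0$ and $nh^{3/2}\to\infty$.*

(i) *If $nh^{9/2}$ is bounded, then* (2.3) *holds with $d_{1n}$ in place of $d_n$. Without this restriction, the same is true once $\beta\{1+O(n^{-1/2})\}$ in* (2.5) *is replaced by $\beta+o_p(1)$, for a suitable $o_p(1)$ term.*

(ii) *Suppose $nh^{9/2}$ is unbounded. Take $p=1$, $\mathbf X\equiv1$, $U$ uniform on $[0,1]$ and independent standard normal errors. For each kernel satisfying* (A3), *there is an $A_0\in C^2[0,1]$ for which* (2.3) *fails with $d_{1n}$ in place of $d_n$.*

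The Wilks phenomenon itself, which is the last assertion of Theorem 1, is not affected by this amendment.

## 3. An extension to nuisance functions.

Split $\mathbf X$ into $\mathbf X^{(1)}$ and $\mathbf X^{(2)}$, of positive dimensions $p_1$ and $p_2$, and split $A$ accordingly. Consider the hypothesis $A_1=A_{10}$ with $A_2$ unspecified, and let $A_0$ denote the true coefficient function. Let $\mathrm{RSS}_2$ be the residual sum of squares from the local linear fit of $Y-A_{10}(U)^\tau\mathbf X^{(1)}$ on $\mathbf X^{(2)}$, with the same $K$ and $h$. Put $\lambda_{nu}=(n/2)\log(\mathrm{RSS}_2/\mathrm{RSS}_1)$. The $\chi^2$ assertion of Theorem 6 of FZZ follows with little extra work.

**THEOREM 3.** *Assume Condition* (A) *and $A_1=A_{10}$, and let $h\to0$ and $nh^{3/2}\to\infty$. If $A_0$ is linear or $nh^{9/2}\to0$, then $r_K\lambda_{nu}\overset a\sim\chi^2_{r_K\mu_np_1/p}$.*

## 4. Discussion.

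The proof shows where the nuisance parameters go. After local standardization of the covariates, their distribution enters the limiting mean and variance only through identity (5.3) below. Its right side involves nothing but the dimension and Lebesgue measure on $\Omega$.

The argument uses the linearity of the fitted values in the responses. It therefore does not cover the generalized varying coefficient models of FZZ. Their results on power and minimax rates are also outside our scope.

## 5. Proofs.

Throughout, $h\to0$ and $nh^{3/2}\to\infty$, so that

$$n^{-1/2}+(nh)^{-1}=o(h^{1/2}). \tag{5.1}$$

Rescaling $Y$, we take $\sigma=1$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

Call a sequence of $n\times n$ matrices $B$ *local* if

$$\max_{i,j}|B_{ij}|\le\frac C{nh},\qquad \max_i\sum_j(|B_{ij}|+|B_{ji}|)\le C .$$

Sums, products and transposes of local matrices are local. A local matrix has $\sum_jB_{ij}^2\le C/(nh)$ for every $i$. Its operator norm is bounded, since the squared operator norm is at most the largest absolute row sum times the largest absolute column sum. A matrix depending on the design is called local if these bounds hold, with a fixed $C$, with probability tending to one.

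**LEMMA 5.1.** *For each $n$, let $\varepsilon_1,\dots,\varepsilon_n$ be independent with mean zero, variance one and $\sum_jE\varepsilon_j^4\le Cn$. Let $B$ be nonrandom, symmetric and local, and put $Q=h^{1/2}(\boldsymbol\varepsilon^\tau B\boldsymbol\varepsilon-\operatorname{tr}B)$. Then $EQ^2=O(1)$. If $2h\|B\|^2\to v$, then $Q\xrightarrow{\mathscr L}N(0,v)$.*

PROOF. The diagonal part of $Q$ has second moment at most $h\sum_jB_{jj}^2E\varepsilon_j^4=O\{(nh)^{-1}\}$. The off-diagonal part has second moment at most $2h\|B\|^2=O(1)$. This proves the first claim, and allows us to assume that $B_{jj}=0$ in the second.

Put $\boldsymbol\eta=h^{1/2}B\boldsymbol\varepsilon$, so that $Q=\sum_j\varepsilon_j\eta_j$. The first claim, applied to the local matrix $B^2$, shows that

$$2\|\boldsymbol\eta\|^2=2h\,\boldsymbol\varepsilon^\tau B^2\boldsymbol\varepsilon\to v\quad\text{in }L^2. \tag{5.2}$$

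Also, uniformly in $j$,

$$E\eta_j^4\le3h^2\Big(\sum_lB_{jl}^2\Big)^2+h^2\sum_lB_{jl}^4E\varepsilon_l^4=O(n^{-2}+n^{-3}h^{-2})=O(n^{-5/3}),$$

and hence $E|\eta_j|^3=O(n^{-5/4})$.

For real $s$, Taylor's formula gives $|E\varepsilon_je^{\mathrm is\varepsilon_j}-\mathrm is|\le s^2E|\varepsilon_j|^3/2$ and $|Ee^{\mathrm is\varepsilon_j}-1|\le|s|$. As $E|\varepsilon_j|^3\ge1$,

$$|E(\varepsilon_j-\mathrm is)e^{\mathrm is\varepsilon_j}|\le2s^2E|\varepsilon_j|^3 .$$

Neither $\eta_j$ nor $Q-2\varepsilon_j\eta_j$ involves $\varepsilon_j$. We may thus apply this bound conditionally on the other variables, with $s=2t\eta_j$. For $\varphi(t)=Ee^{\mathrm itQ}$, we get

$$\begin{aligned}\big|\varphi'(t)+2tE(\|\boldsymbol\eta\|^2e^{\mathrm itQ})\big|&=\Big|\sum_jE\{\eta_j(\varepsilon_j-2\mathrm it\eta_j)e^{\mathrm itQ}\}\Big|\\&\le8t^2\sum_jE|\varepsilon_j|^3E|\eta_j|^3=O(t^2n^{-1/4}).\end{aligned}$$

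By (5.2), $\varphi'(t)+vt\varphi(t)\to0$ uniformly on bounded intervals. Multiplying by $e^{vt^2/2}$ and integrating from zero gives $\varphi(t)\to e^{-vt^2/2}$. $\square$

**LEMMA 5.2.** *Let $g=g_n$ take values in a fixed Euclidean space and satisfy $\|g(w,w')\|\le k_h(u'-u)$, where $w=(u,\mathbf x)$, $w'=(u',\mathbf x')$ and $k$ is a fixed bounded integrable function. Put $G_i=n^{-1}\sum_jg(W_i,W_j)$ and $\bar g(w)=Eg(w,W)$.*

(a) *The function $\bar g$ is uniformly bounded, and $\max_i\|G_i-\bar g(W_i)\|=o_p(1)$.*

(b) *Suppose that $\Phi(w,\cdot)$ and its first two derivatives are bounded, uniformly in $w$ and $n$, on a ball of fixed radius about $\bar g(w)$. Then*

$$\frac1n\sum_i\Phi(W_i,G_i)=E\Phi(W,\bar g(W))+o_p(h^{1/2}).$$

PROOF. Since $f$ is bounded, so is $\bar g$. Let $\Delta_{ij}=g(W_i,W_j)-\bar g(W_i)$, so that $\|\Delta_{ij}\|\le C/h$. For $i\ne j$, given either $W_i$ or $W_j$, the variable $\|\Delta_{ij}\|$ has conditional mean at most $C$, and hence conditional second moment at most $C/h$. Given $W_i$, the $\Delta_{ij}$ with $j\ne i$ are independent and centered. Consequently,

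$$E\|G_i-\bar g(W_i)\|^2\le C/(nh).$$

Bernstein's inequality, applied to each coordinate, gives $P\{\|G_i-\bar g(W_i)\|>\delta\}\le Ce^{-c_\delta nh}$ for each $\delta>0$ and large $n$. As $nh\ge n^{1/3}$ eventually, a union bound proves (a).

By (a) and Taylor's formula, the left side in (b) equals

$$\frac1n\sum_i\Phi(W_i,\bar g(W_i))+\frac1{n^2}\sum_{i\ne j}\Phi'(W_i,\bar g(W_i))\Delta_{ij}+O_p\{(nh)^{-1}\}.$$

The last term covers the quadratic remainder and the terms $i=j$. The first term is within $O_p(n^{-1/2})$ of its mean. The summands of the second term are centered. Two of them have covariance $0$, $O(1)$ or $O(h^{-1})$, according as they share zero, one or two indices; for one shared index, condition on the shared observation. The second term therefore has variance $O(n^{-1}+n^{-2}h^{-1})=O(n^{-1})$, and (5.1) finishes the proof. $\square$

**PROOF OF THEOREM 1.** Let $\Gamma(u)=E(\mathbf X\mathbf X^\tau|U=u)f(u)$ on $\Omega$, and set $\Gamma=0$ elsewhere. By (A1) and (A5), $\Gamma$ is Lipschitz on $\Omega$ and satisfies $cI\le\Gamma\le CI$ there. The inverse $\Lambda(u)$ of its lower triangular Cholesky factor is therefore also Lipschitz. It satisfies $\Lambda\Gamma\Lambda^\tau=I_p$ and $\Lambda^\tau\Lambda=\Gamma^{-1}$. The standardized covariate $\mathbf V=\Lambda(U)\mathbf X$ is bounded, and for every bounded measurable $\psi$,

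$$E\{\mathbf V\mathbf V^\tau\psi(U)\}=I_p\int_\Omega\psi(u)\,du. \tag{5.3}$$

Write $k(t)=(1+|t|^3)K(t)$, $D(t)=(1,t)^\tau(1,t)$, $\mathbf z=(\mathbf X^\tau,\mathbf 0^\tau)^\tau$ and $M=H+H^\tau-H^\tau H$.

*Step 1. The matrix $M$ is local.* The matrix $S_i$ is an average of the kind in Lemma 5.2, with

$$\bar S(u)=\int D(t)\otimes\Gamma(u+ht)K(t)\,dt .$$

Choose $t_0$ with $\int_0^{t_0}K>0$. For small $h$ and every $u\in\Omega$, one of the intervals $[u,u+ht_0]$ and $[u-ht_0,u]$ lies in $\Omega$. Both matrices $\int_0^{t_0}D(\pm t)K(t)\,dt$ are positive definite, so $\bar S\ge cI$ throughout $\Omega$.

By Lemma 5.2(a), with probability tending to one,

$$S_i\ge cI/2\quad\text{and}\quad \frac1n\sum_jk_h(U_j-U_i)\le C\qquad\text{for all }i. \tag{5.4}$$

On this event, (2.1) gives $|H_{ij}|\le Cn^{-1}k_h(U_j-U_i)$. Since $k$ is bounded and even, $H$ is local, and so is $M$.

*Step 2. The trace.* Define $T_i$ and $\bar T$ like $S_i$ and $\bar S$, with the function $K^2$ in place of $K$. From (2.1), we have the exact identity

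$$h\operatorname{tr}M=h\sum_i\Big(2H_{ii}-\sum_jH_{ij}^2\Big)=\frac1n\sum_i\mathbf Z_{ii}^\tau\{2K(0)S_i^{-1}-S_i^{-1}T_iS_i^{-1}\}\mathbf Z_{ii}.$$

Lemma 5.2(b), applied to the pair $(S_i,T_i)$, yields

$$h\operatorname{tr}M=E\,\mathbf z^\tau\{2K(0)\bar S^{-1}-\bar S^{-1}\bar T\bar S^{-1}\}(U)\,\mathbf z+o_p(h^{1/2}).$$

The set $\{u\in\Omega\colon u+s\notin\Omega\}$ has measure at most $C|s|$. Hence $\int_\Omega\|\Gamma(u+s)-\Gamma(u)\|\,du\le C|s|$, and so

$$E\|\bar S(U)-S^0(U)\|+E\|\bar T(U)-T^0(U)\|=O(h), \tag{5.5}$$

where $S^0=\operatorname{diag}(1,\kappa)\otimes\Gamma$ and $T^0=\operatorname{diag}(\int K^2,\int t^2K^2)\otimes\Gamma$. This bound includes the boundary effects. Replacing $(\bar S,\bar T)$ by $(S^0,T^0)$ thus costs $O(h)$, and turns the expectation into $\{2K(0)-\int K^2\}E\|\mathbf V\|^2$. By (5.3), $E\|\mathbf V\|^2=p|\Omega|$. Therefore

$$\operatorname{tr}M=2\mu_n+o_p(h^{-1/2}). \tag{5.6}$$

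*Step 3. The norm.* Write $B\approx B'$ if $h\|B-B'\|^2=o_p(1)$. This relation is preserved under multiplication by a local matrix. For a function $L$, let $[L]$ be the matrix with entries $n^{-1}\mathbf V_i^\tau\mathbf V_jL_h(U_i-U_j)$. By (5.4), $[K]$ is local. We claim that

$$H\approx[K],\qquad [K]^2\approx[K*K]. \tag{5.7}$$

For the first relation, note that

$$\mathbf Z_{ii}^\tau S^0(U_i)^{-1}\mathbf Z_{ij}=\mathbf V_i^\tau\Lambda(U_i)\mathbf X_j=\mathbf V_i^\tau\mathbf V_j+O(h|t_{ij}|).$$

Put $\delta_i=h+\|S_i-S^0(U_i)\|$. On the event (5.4), we obtain $|H_{ij}-[K]_{ij}|\le C\delta_in^{-1}k_h(U_j-U_i)$. The $i$th row of $H-[K]$ thus has absolute sum at most $C\delta_i$, and its entries are at most $C/(nh)$. Hence $h\|H-[K]\|^2\le Cn^{-1}\sum_i\delta_i$, which is $o_p(1)$ by Lemma 5.2(a) and (5.5).

For the second relation, the diagonal entries are $O\{(nh)^{-1}\}$ on the event (5.4) and can be ignored. The off-diagonal entries are identically distributed, and $n([K]^2)_{12}=\mathbf V_1^\tau F\mathbf V_2$, where

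$$F=\frac1n\sum_l\mathbf V_l\mathbf V_l^\tau K_h(U_1-U_l)K_h(U_l-U_2).$$

It suffices to show that $E\|F-(K*K)_h(U_1-U_2)I_p\|^2=o(h^{-1})$. Given $W_1$ and $W_2$, the summands with $l\ge3$ are independent. By (5.3), each has mean $JI_p$, where

$$J=\int_\Omega K_h(U_1-u)K_h(u-U_2)\,du\le C/h .$$

Their unconditional second moments are $O(h^{-2})$, and those of the two remaining summands are $O(h^{-3})$. Thus

$$E\|F-JI_p\|^2=O(n^{-1}h^{-2}+n^{-2}h^{-3})=o(h^{-1}).$$

The difference $(K*K)_h(U_1-U_2)-J$ is the same integral taken over $\Omega^c$. It lies in $[0,C/h]$, and its mean is at most $C\int_\Omega\int_{\Omega^c}K_h(v-u)\,du\,dv=O(h)$. Its second moment is therefore $O(1)$, and (5.7) follows.

Consequently $M\approx[L]$, where $L=2K-K*K$ is bounded and integrable. By Lemma 5.2(b) with $\Phi(w,G)=G$, and by (5.3) applied to each of two independent observations,

$$h\|[L]\|^2=\frac1{n^2}\sum_{i,j}(\mathbf V_i^\tau\mathbf V_j)^2(L^2)_h(U_i-U_j)=p\int_\Omega\!\int_\Omega(L^2)_h(u-v)\,du\,dv+o_p(1).$$

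The double integral tends to $|\Omega|\int L^2$. Hence

$$h\|M\|^2\xrightarrow{P}p|\Omega|\int L^2=2h\sigma_n^2, \tag{5.8}$$

where the right side does not depend on $n$.

*Step 4. The normal limit.* Put $q=\boldsymbol\varepsilon^\tau M\boldsymbol\varepsilon$. Given the design, the errors are independent with mean zero and variance one. By Step 1, (5.8) and the law of large numbers, there are sets of designs, with probability tending to one, on which $M$ is local, $\sum_iE(\varepsilon_i^4|W_i)\le Cn$, and the convergence in (5.8) is uniform. Lemma 5.1 applies along every sequence of designs from these sets. Its conclusion therefore holds unconditionally, and with (5.6) it gives

$$\sigma_n^{-1}(q/2-\mu_n)\xrightarrow{\mathscr L}N(0,1).$$

In particular, $q=O_p(h^{-1})$.

Under $H_0$,

$$\mathrm{RSS}_0=\|\boldsymbol\varepsilon\|^2=n+O_p(n^{1/2}),\qquad \mathrm{RSS}_1=\|(I-H)\boldsymbol\varepsilon-\mathbf b\|^2,\qquad \|(I-H)\boldsymbol\varepsilon\|^2=\|\boldsymbol\varepsilon\|^2-q .$$

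It follows from (2.2) and (5.1) that

$$\lambda_n+d_n=-\frac n2\log\Big(1-\frac q{\|\boldsymbol\varepsilon\|^2}\Big)=\frac q2\big[1+O_p\{n^{-1/2}+(nh)^{-1}\}\big]=\frac q2+o_p(h^{-1/2}). \tag{5.9}$$

This proves (2.3).

*Step 5. The bias.* Taylor's formula reads $A_0(v)=A_0(u)+(v-u)A_0'(u)+\frac12(v-u)^2a(u,v)$, where

$$a(u,v)=2\int_0^1(1-s)A_0''(u+s(v-u))\,ds .$$

By (2.1), $\sum_jH_{ij}\mathbf Z_{ij}^\tau=\mathbf Z_{ii}^\tau$, so the smoother reproduces the linear part. Hence

$$b_i=\frac{h^2}2\mathbf Z_{ii}^\tau S_i^{-1}\zeta_i,\qquad \zeta_i=\frac1n\sum_j\mathbf Z_{ij}\mathbf X_j^\tau a(U_i,U_j)t_{ij}^2K_h(U_j-U_i).$$

The summands of $\zeta_i$ are bounded in norm by $Ck_h(U_j-U_i)$. Lemma 5.2(b), applied to the pair $(S_i,\zeta_i)$, gives

$$\|\mathbf b\|^2=2nh^4\{\beta_h+o_p(h^{1/2})\},\qquad \beta_h=\frac18E\{\mathbf z^\tau\bar S(U)^{-1}\bar\zeta(U)\}^2,$$

where

$$\bar\zeta(u)=\int(1,t)^\tau\otimes\{\Gamma(u+ht)a(u,u+ht)\}\,t^2K(t)\,dt .$$

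At interior points of $\Omega$, we have $\bar S(u)\to S^0(u)$, and the first block of $\bar\zeta(u)$ tends to $\kappa\Gamma(u)A_0''(u)$. Dominated convergence shows that $\beta_h\to\beta$.

Given the design, $\mathbf b^\tau(I-H)\boldsymbol\varepsilon$ has mean zero and variance $\|(I-H)^\tau\mathbf b\|^2$, which is at most $C\|\mathbf b\|^2$ on the event (5.4). It is therefore $O_p(n^{1/2}h^2)$. Also, $\|(I-H)\boldsymbol\varepsilon\|^2=n\{1+o_p(h^{1/2})\}$ by Step 4 and (5.1). The fraction in (2.2) is thus $O_p(h^4+n^{-1/2}h^2)=o_p(h^{1/2})$, and

$$d_n=nh^4\{\beta_h+o_p(h^{1/2})\}+O_p(n^{1/2}h^2). \tag{5.10}$$

This proves (2.4).

If $A_0$ is linear, then $\mathbf b=0$ and $d_n=0$. If $nh^{9/2}\to0$, then $d_n=o_p(h^{-1/2})$ by (2.4). In either case $d_n$ can be omitted from (2.3). Finally, $(r_K\lambda_n-r_K\mu_n)/\sqrt{2r_K\mu_n}=(\lambda_n-\mu_n)/\sigma_n$. $\square$

**PROOF OF THEOREM 2.** (i) Since $n^{1/2}h^2\le h^{1/4}(nh^4+h^{-1/2})$, (2.4) and (2.5) give

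$$d_n-d_{1n}=\theta_n(nh^4+h^{-1/2}),\qquad\theta_n=o_p(1).$$

This is $o_p(\sigma_n)$ when $nh^{9/2}$ is bounded. In general, $d_n-(d_{1n}+nh^4\theta_n)=o_p(\sigma_n)$.

(ii) Pass to a subsequence along which $nh^{9/2}\to\infty$, and suppose that the printed statement holds for every $A_0\in C^2[0,1]$. Comparing it with (2.3) gives $d_n-d_{1n}=O_p(h^{-1/2})$. By (2.5) and (5.10), for each $A_0$,

$$\beta_h-\beta=O(\epsilon_n),\qquad \epsilon_n=h^{1/2}+(nh^4)^{-1/2}+(nh^{9/2})^{-1}\to0 .$$

Now $\beta_h-\beta$ is a continuous quadratic form in $A_0''\in C[0,1]$. Polarization and two applications of the uniform boundedness principle show that $|\beta_h-\beta|\le C\epsilon_n$ simultaneously for all $A_0$ with $\sup|A_0''|\le1$.

Fix a large $n$ with $C\epsilon_n<\kappa^2/16$, take $A_0''(u)=\cos\nu u$ and let $\nu\to\infty$. Then $a(u,v)\to0$ for $u\ne v$ by the Riemann–Lebesgue lemma, so $\beta_h\to0$ by dominated convergence. But $\beta\to\kappa^2/16$, a contradiction. $\square$

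**PROOF OF THEOREM 3.** The model with response $Y-A_{10}(U)^\tau\mathbf X^{(1)}$ and covariate $\mathbf X^{(2)}$ satisfies Condition (A), with the same errors and the same $\mathrm{RSS}_0$. Let $M_2$ be its version of $M$. Both bias terms are $o_p(h^{-1/2})$, so subtracting the two versions of (5.9) gives

$$\lambda_{nu}=\tfrac12\boldsymbol\varepsilon^\tau(M-M_2)\boldsymbol\varepsilon+o_p(h^{-1/2}).$$

The matrix $M-M_2$ is local. By (5.6), its trace is $2\mu_np_1/p+o_p(h^{-1/2})$.

List the coordinates of $\mathbf X^{(2)}$ first. Because $\Lambda$ is lower triangular, the first $p_2$ coordinates of $\mathbf V$ form the standardized covariate of the smaller model. By Step 3, $M-M_2$ is therefore $\approx$ the matrix $[L]$ built from the last $p_1$ coordinates of $\mathbf V$. These coordinates satisfy (5.3) with $I_{p_1}$, so (5.8) holds for $M-M_2$ with $p_1$ in place of $p$. Lemma 5.1, applied as in Step 4, completes the proof. $\square$
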